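\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\de}{{\rm d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\inv}{{\rm inv}}
\newcommand{\FC}{{\rm FC}}
\newcommand{\eps}{\varepsilon}
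\newcommand{\os}{\overline\sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nv}[1]{\|#1\|_{\mathsf V}}

\title{The gain from invariance in trained two-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For kernel and random feature models in dimension $d$, Mei, Misiakiewicz and Montanari showed that building in a symmetry divides the sample size by $d^\alpha$, where $\alpha\le1$ is the degeneracy of the group. We determine the corresponding gain for networks that learn their features. We study two-layer ReLU networks, with and without average pooling over a compact group, whose two layers jointly minimize the square loss with weight decay. The covariates are uniform on the sphere and the sample size is polynomial in $d$. For a class of groups that includes translations of images and of band-limited signals, we characterize the test error of both architectures for \emph{every} invariant target, up to logarithmic factors in the sample size. The two learning curves coincide once the sample size is rescaled by $d/\kappa$. Here $\kappa$ is the largest ratio of multiplicity to dimension among the irreducible representations in the input space. For translations of one-channel images the gain is $d$.

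The degeneracy does not determine this gain. For groups of degeneracy $\alpha$ its exponent lies in $[\alpha/2,\alpha]$, every value in this interval occurs, and a trained invariant network can need polynomially more samples than an invariant kernel. We also show that output symmetrization gains nothing, and that combining it with $m$ random translations of each sample gains a factor $\min(m,d)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we want to predict a label $y$ from an image $x\in\R^d$, using $n$ independent examples $(x_i,y_i)$. We know that the regression function $f_d(x)=\E[y\mid x]$ does not change when the image is shifted. We can train a fully connected network, or a convolutional network with global average pooling. How many examples does the second choice save?

More generally, let $\cG_d$ be a compact subgroup of the orthogonal group, with Haar probability measure $\pi$, and assume $f_d(gx)=f_d(x)$ for all $g\in\cG_d$. Throughout, $x$ is uniform on the sphere $\mathbb S^{d-1}(\sqrt d)$. Mei, Misiakiewicz and Montanari \cite{MMM21} answered the question for networks with a frozen first layer. Let $B_k$ be the dimension of the space of spherical harmonics of degree $k$, and $D_k$ the dimension of its invariant subspace. The groups have \emph{degeneracy} $\alpha\in(0,1]$ if $B_k/D_k\asymp d^\alpha$ for each fixed $k\ge1$. In that case invariant kernels and random features save a factor $d^\alpha$ in sample size, for each individual target. The proof rests on an eigendecomposition of the kernel, which has no counterpart when the first layer is trained.

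This paper answers the same question, again target by target, when both layers are trained.

\medskip\noindent\emph{Trained invariant networks.}
For $\theta=(w,b)\in\R^{d+1}$ define the neuron, the symmetrization operator and the pooled neuron by
\[
\sigma_\theta(x)=(\ip wx+b)_+,\qquad \cS f(x)=\int f(gx)\,\pi(\de g),\qquad \os_\theta=\cS\sigma_\theta .
\]
We study the network $\hat f_\lambda=\sum_{j\le N}a_j\os_{\theta_j}$ whose parameters $(a_j,\theta_j)_{j\le N}$ minimize
\begin{equation}\label{eq:train}
\frac1n\sum_{i=1}^n\Big(y_i-\sum_{j=1}^Na_j\os_{\theta_j}(x_i)\Big)^2+\frac\lambda2\sum_{j=1}^N\big(a_j^2+|\theta_j|^2\big).
\end{equation}
The width is any $N\ge n+1$. Cyclic shifts give the convolutional network of \cite{MMM21}, with biases added. The trivial group gives the fully connected network.

\medskip\noindent\emph{The target and the group.}
The target enters our results through one function. The variation norm $\nv f$ is the infimum of the total variations of the signed measures $\mu$ on $\{|\theta|=1\}$ such that $f=\int\sigma_\theta\,\mu(\de\theta)$ on $\mathbb S^{d-1}(\sqrt d)$. The \emph{approximation profile} of $f$ is
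\begin{equation}\label{eq:profile}
\cA(f;B)=\inf\big\{\|f-h\|_{L^2}^2:\ \nv h\le B\big\}.
\end{equation}
It does not involve the group. The group enters through one number.

\begin{definition}[Number of channels]\label{def:kappa}
Decompose $\CC^d$ into irreducible representations $\rho$ of $\cG_d$, with dimensions $d_\rho$ and multiplicities $m_\rho$. The \emph{number of channels} is
\[
\kappa=\kappa(\cG_d)=\max_\rho\lceil m_\rho/d_\rho\rceil .
\]
\end{definition}

By the Peter--Weyl theorem, $\kappa$ is the least $c$ such that $\CC^d$ embeds equivariantly in $L^2(\cG_d)^c$, the space of $c$-channel signals on the group. Cyclic shifts have $\kappa=1$, and the trivial group has $\kappa=d$. Our results, up to logarithmic factors, are as follows.

\begin{description}
\item[Invariance gain.] With the best choice of $\lambda$, the fully connected network has test error $\cA(f_d;\sqrt{n/d})$. The invariant network has test error at most $\cA(f_d;\sqrt{n/\kappa})$, for every compact group. The second bound is also exact for a class of groups that includes the three main examples of \cite{MMM21}. For these groups, invariance divides the sample size by $d/\kappa$ along the whole learning curve, whatever the target (Theorem~\ref{thm:main} and Corollary~\ref{cor:shift}).

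\item[Trained networks and kernels have different gains.] For groups of degeneracy $\alpha$, the gain of trained networks lies between $d^{\alpha/2}$ and $d^\alpha$, and every exponent in between occurs. There is a group of degeneracy one and a quadratic target that an invariant kernel learns from $d^{1+\delta}$ samples, while the trained invariant network needs $d^{3/2}$ (Theorem~\ref{thm:deg}).

\item[Output symmetrization and data augmentation.] Averaging a trained fully connected network over the group gains nothing. For translation groups, training it on $m$ random transforms of each sample and then averaging gains exactly $\min(m,|\cG_d|)$ (Theorem~\ref{thm:aug}).
\end{description}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
& Without invariance & With invariance\\ \hline
Kernel, polynomial of degree $\ell$ \cite{GMMM21,MMM21} & $d^\ell$ & $d^{\ell-\alpha}$\\ \hline
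Trained network, target requiring norm $B\ge1$ & $d\,B^2$ & $\kappa\,B^2$\\ \hline
\end{tabular}
\caption{Sample size needed to fit an invariant target. The second row is proved here, up to logarithmic factors, for the balanced groups of Definition~\ref{def:level}.}
\end{table}

The mechanism is as follows. The two architectures pay the same weight decay to represent an invariant function. They differ in the norm needed to memorize arbitrary labels, which is $\sqrt{n/d}$ without pooling and $\sqrt{n/\kappa}$ with it. A minimizer of \eqref{eq:train} never exceeds this norm, and below this norm the empirical loss is close to the population loss.

The main difficulty is that pooling does not make all neurons small. For cyclic shifts, a filter spread evenly over $s$ frequencies gives a pooled neuron of variance about $1/s$, and $s$ can be anything from $1$ to $d$. What compensates is that such a filter has only about $s$ parameters. We make this trade-off precise for all filters and all compact groups by writing each pooled neuron as a martingale, in a filtration that depends on its filter (Proposition~\ref{prop:chain}).

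Our results concern exact or approximate global minimizers of \eqref{eq:train}. We make no claim about the time needed to find them, and we do not study the gain in width. The martingale argument uses the rotation invariance of the covariates, so it does not cover the hypercube.

\subsection{Related literature}

\noindent\textbf{Invariant kernels.}
The question and the setting come from \cite{MMM21}, which builds on \cite{GMMM21}. Gains for invariant kernels in fixed dimension were obtained in \cite{BVB21,TJ23}. Partial data augmentation was analyzed by Fourier methods in \cite{TWJ26}.

\medskip\noindent\textbf{Separations with feature learning.}
The papers \cite{LZA20,WW23,LKW24} construct particular tasks on which convolutional networks need fewer samples than fully or locally connected ones. Their lower bounds apply to broad classes of equivariant algorithms. Online SGD in convolutional teacher models is studied in \cite{MW26,WPDK26}. The closest result is that of Waber, Piccolo, Dandi and Krzakala \cite{WPDK26}. For a teacher formed from one orbit of $r\asymp d^\delta$ directions, $\delta<1/2$, they prove that weight sharing saves a factor $r$ for weak recovery by online SGD. That result describes an efficient algorithm, which ours does not. Ours describes the test error for arbitrary invariant targets, and covers the full translation group as well as continuous and nonabelian groups.

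\medskip\noindent\textbf{Norm-based capacity.}
The link between weight decay and the variation norm, and the $\sqrt{d/n}$ complexity bound for fully connected networks, are classical \cite{NTS15,Bac17}. For pooled networks, the distribution-free bounds of \cite{BC24,YZ25} do not improve on the fully connected ones. Yang and Zhu \cite{YZ25} remark that assumptions on the data might yield a reduction. Theorem~\ref{thm:cap} gives the order of this reduction in our setting.

Bubeck, Eldan, Lee and Mikulincer \cite{BELM20} showed that fully connected networks can approximately memorize labels with nearly optimal total weight. Our interpolation argument borrows their idea of correcting a random high-degree polynomial neuron by one gradient step. We need exact interpolation by pooled neurons, and obtain it by duality. Balancing the flatness of a vector against its entropy is a familiar device for random tensors; see \cite{Boe24} for tensors with independent entries. The passage from covering numbers to the square loss follows \cite{RV08,SST10}.

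\section{Examples}\label{sec:examples}

All asymptotic statements refer to $d\to\infty$, possibly along a subsequence. Our lower bounds use a condition on characters.

\begin{definition}[Levels and balanced groups]\label{def:level}
A sequence $\Gamma=\Gamma_d\ge1$ is a \emph{level} of $\cG_d$ if there are $\delta>0$ and invariant subspaces $E\subseteq\R^d$ of dimension $q\ge d^\delta$ such that $t(g)=\Tr(g|_E)/q$ satisfies
\[
\int t(g)^k\,\pi(\de g)\asymp\Gamma/q\qquad\text{for each fixed even }k\ge2 .
\]
The groups are \emph{balanced} if $\kappa(\cG_d)$ is a level.
\end{definition}

A group of coordinate permutations is \emph{free} if no $g\ne I$ fixes a coordinate. The next proposition is proved in Appendix~\ref{app:count}.

\begin{proposition}\label{prop:groups}
\begin{itemize}
\item[(a)] If $\cG_d$ has degeneracy $\alpha\in(0,1]$, then $d^{1-\alpha}$ is a level, and $d^{1-\alpha}\lesssim\kappa\lesssim d^{1-\alpha/2}$.
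\item[(b)] If $\cG_d$ permutes the coordinates, then $\kappa$ is the number of its orbits on them. Such groups are balanced if they are free, or if they have degeneracy $\alpha\in(0,1]$.
\item[(c)] If $\kappa\ge d^\delta$ for some $\delta>0$, and the maximum in Definition~\ref{def:kappa} is attained by a representation of bounded dimension, then $\cG_d$ is balanced.
\end{itemize}
\end{proposition}

The trivial group is free, hence balanced. So are all the following examples.

\begin{example}[Images]
Periodic translations of a grid of any dimension, with $c$ channels per pixel, form a free group. Here $\kappa=c$, and $d/\kappa$ is the number of pixels.
\end{example}

\begin{example}[Band-limited signals]
The circle acts by translation on trigonometric polynomials with $d$ coefficients. Each character occurs at most once, so $\kappa=1$. With $E=\R^d$ we have $\int t^2\de\pi=1/d$, and $t\ge1/2$ on an arc of length of order $1/d$. Hence $1$ is a level.
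\end{example}

\begin{example}[Rotations of volumes]
Describe a three-dimensional signal by its spherical harmonics of degree less than $L$ on each of $L$ concentric shells, so that $d=L^3$. Under ${\rm SO}(3)$ every multiplicity equals $L$. The trivial representation gives $\kappa=d^{1/3}$.
\end{example}

\begin{example}[Images with auxiliary coordinates]\label{ex:aux}
Fix $\alpha\in(0,1]$ and $\eta\in[\alpha/2,\alpha]$. For $p\to\infty$, put $c=\lceil p^{(1-\alpha)/\alpha}\rceil$, $m=\lceil p^{(1-\eta)/\alpha}\rceil$ and $d=pc+m$. Let $\Z_p\times\{\pm1\}$ act on $(\R^p)^c\oplus\R^m$: the first factor shifts each copy of $\R^p$, and the second changes the sign of $\R^m$. These groups have degeneracy $\alpha$, and $\kappa=m\asymp d^{1-\eta}$ (Appendix~\ref{app:count}).
\end{example}

\section{Trained invariant networks}

Fix $K\ge1$ and write $\Lambda=\log d$. Constants may depend on $K$, on other fixed exponents and on the constants in Definition~\ref{def:level}. They do not depend on $d$, $n$ or the target.

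\begin{assumption}[Data]\label{ass}
The pairs $(x_i,y_i)_{i\le n}$ are i.i.d., $n\le d^K$, and $x_i$ is uniform on $\mathbb S^{d-1}(\sqrt d)$. The function $f_d(x)=\E[y\mid x]$ is $\cG_d$-invariant. The labels satisfy $\E y^2\le1$ and $\|y\|_{L^p}\le p^K$ for all $p\ge2$.
\end{assumption}

After normalization, this allows any bounded target and any polynomial of bounded degree, with sub-Gaussian noise or without noise. No smoothness is required.

Let $R_\inv(n,\lambda)=\|f_d-\hat f_\lambda\|_{L^2}^2$, and let $R_\FC(n,\lambda)$ be the same quantity for the fully connected network. Minimizers of \eqref{eq:train} exist but need not be unique. All our statements hold uniformly over them.

\begin{theorem}[Test error of trained networks]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(a)] For arbitrary compact groups $\cG_d$, the choice $\lambda=\Lambda^5\sqrt{\kappa/n}$ gives
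\[
R_\inv(n,\lambda)\le\cA\big(f_d;\Lambda^{-6}\sqrt{n/\kappa}\big)+O_\PP(1/\Lambda).
\]
\item[(b)] Let $\Gamma$ be a level of $\cG_d$ and $n\ge\Gamma$. There is a constant $C$ such that, with probability tending to one, simultaneously for all $\lambda>0$,
\[
\nv{\hat f_\lambda}\le\Lambda^C\sqrt{n/\Gamma},\qquad\text{and hence}\qquad R_\inv(n,\lambda)\ge\cA\big(f_d;\Lambda^{C}\sqrt{n/\Gamma}\big).
\]
\end{itemize}
Both statements hold for the fully connected network with $\kappa=\Gamma=d$.
\end{theorem}

On a logarithmic scale of sample sizes the two bounds meet. Say that $(f_d)$ has \emph{limiting profile} $r$ if $r:(0,\infty)\to[0,1]$ is nonincreasing and $\cA(f_d;d^{\beta/2})\to r(\beta)$ at every continuity point $\beta$ of $r$. By Helly's selection theorem, every sequence of targets has a limiting profile along a subsequence.

\begin{corollary}[Invariance gain]\label{cor:shift}
Let $\cG_d$ be balanced, let Assumption~\ref{ass} hold, and let $(f_d)$ have limiting profile $r$. At every continuity point $\beta>0$ of $r$,
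\[
\inf_{\lambda>0}R_\FC\big(\lceil d\cdot d^{\beta}\rceil,\lambda\big)=r(\beta)+o_\PP(1),\qquad
\inf_{\lambda>0}R_\inv\big(\lceil\kappa\cdot d^{\beta}\rceil,\lambda\big)=r(\beta)+o_\PP(1).
\]
\end{corollary}

These results follow from two-sided estimates on the set of label vectors that invariant networks of unit norm can produce,
\[
\cK=\big\{(f(x_i))_{i\le n}:\ f\text{ invariant},\ \nv f\le1\big\}\subseteq\R^n .
\]
Let $\cN_\infty(\cK,\eps)$ be its covering number in the $\ell_\infty$ norm.

\begin{theorem}[Capacity of invariant networks]\label{thm:cap}
Let $x_1,\dots,x_n$ be i.i.d.\ uniform on $\mathbb S^{d-1}(\sqrt d)$, with $n\le d^K$.
\begin{itemize}
\item[(a)] For any compact group, with probability at least $1-(nd)^{-2}$,
\begin{equation}\label{eq:entropy}
\log\cN_\infty(\cK,\eps)\le C\kappa\Lambda^6/\eps^2\qquad\text{for all }\eps>0,
\end{equation}
and $\E_s\sup_{a\in\cK}\ip sa/n\le C\Lambda^2\sqrt{\kappa/n}$, where $s$ is uniform on $\{\pm1\}^n$.
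\item[(b)] If $\Gamma$ is a level and $n\ge\Gamma$, then $\cK\supseteq\Lambda^{-C}\sqrt{\Gamma/n}\,[-1,1]^n$ with probability tending to one.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:cap} is proved in Appendices~\ref{app:entropy} and~\ref{app:interp}. The other theorems are deduced from it in Appendix~\ref{app:main}.

\begin{remark}
For translations, part (a) says that pooling removes the factor $\sqrt d$ from the Rademacher complexity, although each filter still has $d$ free parameters. Some assumption on the data is necessary. If all the $x_i$ are constant images, pooling changes nothing.
\end{remark}

\begin{remark}
Exact minimization is not needed. Theorem~\ref{thm:main}(a) holds, with an extra term $\eps$, for parameters whose objective is within $\eps\le1$ of the minimum. Part (b) holds for parameters whose objective is at most twice the minimum, and for interpolants of minimum variation norm.
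\end{remark}

\section{Comparison with invariant kernels}

We first compute some profiles. Let $\mathsf P_{>\ell}$ be the projection orthogonal to the polynomials of degree at most $\ell$.

\begin{proposition}\label{prop:poly}
\begin{itemize}
\item[(a)] For fixed $\ell\ge1$ and $\|f\|_{L^2}\le1$, we have $\cA(f;\Lambda^Cd^{(\ell-1)/2})\le\|\mathsf P_{>\ell}f\|_{L^2}^2+o(1)$.
\item[(b)] Fix $k\ge2$, let $p\le d$ with $p\asymp d$, and index the first $p$ coordinates of $x$ as $(x^{(i)})_{i\in\Z_p}$. The polynomials
\begin{equation}\label{eq:chainpoly}
f_d(x)=p^{-1/2}\sum_{i\in\Z_p}x^{(i)}x^{(i+1)}\cdots x^{(i+k-1)}
\end{equation}
have limiting profile $r(\beta)=\one\{\beta<1\}$.
\end{itemize}
\end{proposition}

We use \cite[Theorem 2]{MMM21} in the following form. Take groups of degeneracy $\alpha\le1$, an integer $\ell\ge1$, and a polynomial activation of degree greater than $\ell$ whose Hermite coefficients of orders $0,\dots,\ell$ are nonzero. Let the invariant targets be noiseless and bounded in $L^4$, and let $d^{\ell-\alpha+\delta}\le n\le d^{\ell+1-\alpha-\delta}$. Then ridgeless regression with the associated invariant kernel has test error $\|\mathsf P_{>\ell}f_d\|_{L^2}^2+o_\PP(1)$.

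When $\kappa\asymp d^{1-\alpha}$, Proposition~\ref{prop:poly}(a) and Theorem~\ref{thm:main}(a) show that the trained network does at least as well. It can do much better. For cyclic shifts and the target \eqref{eq:chainpoly} with $p=d$, the sample size thresholds of the standard and invariant kernels are $d^k$ and $d^{k-1}$. Those of the two trained networks are $d^2$ and $d$, for every $k\ge2$. For other groups the comparison can be reversed.

\begin{theorem}[Degeneracy and the gain of trained networks]\label{thm:deg}
Let $\alpha\in(0,1]$.
\begin{itemize}
\item[(a)] Let $\cG_d$ have degeneracy $\alpha$, let Assumption~\ref{ass} hold, and let $(f_d)$ have limiting profile $r$. At every continuity point $\beta>0$ of $r$,
\[
\inf_{\lambda>0}R_\inv\big(\lceil d^{1-\alpha/2+\beta}\rceil,\lambda\big)\le r(\beta)+o_\PP(1),\qquad
\inf_{\lambda>0}R_\inv\big(\lceil d^{1-\alpha+\beta}\rceil,\lambda\big)\ge r(\beta)-o_\PP(1).
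\]
\item[(b)] For each $\eta\in[\alpha/2,\alpha]$ there are balanced finite abelian groups of degeneracy $\alpha$ whose gain is $d/\kappa\asymp d^\eta$.
\item[(c)] There are groups of degeneracy one and noiseless invariant quadratic targets, with $\|f_d\|_{L^2}\to1$, such that the following holds for any $\delta>0$ and $d^{1+\delta}\le n\le d^{3/2-\delta}$. Invariant kernel regression has test error $o_\PP(1)$, whereas $\inf_{\lambda>0}R_\inv(n,\lambda)=1+o_\PP(1)$.
\end{itemize}
\end{theorem}

In part (c) the input has about $\sqrt d$ auxiliary coordinates on which the target does not depend. They are too few to change the order of the number of invariant polynomials of any degree, so the kernel threshold is unaffected. A trained network can concentrate its filters on them. Memorizing the labels in this way costs less weight decay than representing the target.

\section{Comparison with alternative approaches}

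\subsection{Output symmetrization}

Let $\hat f_\lambda$ be the trained fully connected network, with $n\ge d$. Since $\nv{\cS f}\le\nv f$ (Lemma~\ref{lem:wd}), Theorem~\ref{thm:main}(b) gives, with probability tending to one and for all $\lambda>0$,
\[
\cA\big(f_d;\Lambda^C\sqrt{n/d}\big)\le\|f_d-\cS\hat f_\lambda\|_{L^2}^2\le R_\FC(n,\lambda).
\]
Thus, for every compact group, the symmetrized network has the same learning curve as the fully connected one, up to logarithmic factors in $n$.

\subsection{Data augmentation}

Draw independent Haar elements $g_{il}$, for $i\le n$ and $l\le m$. Let $\hat f^{\rm aug}_\lambda$ be a fully connected network of width at least $nm+1$, trained as in \eqref{eq:train} on the $nm$ pairs $(g_{il}x_i,y_i)$. We predict with its symmetrization, and set $R_{\rm aug}(n,m,\lambda)=\|f_d-\cS\hat f^{\rm aug}_\lambda\|_{L^2}^2$.

\begin{theorem}[Gain from $m$ augmentations]\label{thm:aug}
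Let Assumption~\ref{ass} hold, let $nm\le d^K$, and put $n_*=n\min(m,d/\kappa)$.
\begin{itemize}
\item[(a)] For arbitrary compact groups, the choice $\lambda=\Lambda^5\sqrt{d/n_*}$ gives
\[
R_{\rm aug}(n,m,\lambda)\le\cA\big(f_d;\Lambda^{-6}\sqrt{n_*/d}\big)+O_\PP(1/\Lambda).
\]
\item[(b)] Let $\cG_d$ be free, so that $d/\kappa=|\cG_d|$, and let $n_*\ge d$. With probability tending to one, for all $\lambda>0$,
\[
R_{\rm aug}(n,m,\lambda)\ge\cA\big(f_d;\Lambda^{C}\sqrt{n_*/d}\big).
\]
\end{itemize}
\end{theorem}

Up to logarithmic factors, each translated copy is therefore worth one fresh sample until the group is exhausted. For one-channel images, matching the convolutional network takes about $d$ copies of each sample.

\newpage
\appendix

\section{Some details in the main text}

\subsection{Notation and standard tools}

We take $d$ sufficiently large and write $|\cdot|$ for the Euclidean norm. The norm $\|X\|_{\psi_2}$ is the infimum of the $s>0$ with $\E e^{X^2/s^2}\le2$. We use four standard facts.

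\begin{itemize}
\item[(T1)] \emph{Concentration} \cite[Theorem 5.1.4]{Ver18}. If $F$ is $L$-Lipschitz on a sphere of radius $r$ in $\R^D$, then $\|F-\E F\|_{\psi_2}\le CLr/\sqrt D$ under the uniform measure.
\item[(T2)] \emph{Hypercontractivity} \cite{Bec92,OD14}. A polynomial $F$ of degree at most $k$, in a Gaussian vector or in a uniform point of a sphere, satisfies $\|F\|_{L^p}\le(p-1)^{k/2}\|F\|_{L^2}$ for $p\ge2$. By Minkowski's inequality, so does the Euclidean norm of a vector of such polynomials.
\item[(T3)] \emph{Dudley's inequality} \cite{SST10}. Let $0\in T\subseteq\R^n$, let $s$ be uniform on $\{\pm1\}^n$, and let $\cN_2$ denote Euclidean covering numbers. For $\eps_0>0$,
\[
\E\sup_{a\in T}|\ip sa|\le C\eps_0\sqrt n+C\int_{\eps_0}^\infty\sqrt{\log\cN_2(T,\eps)}\,\de\eps .
\]
\item[(T4)] \emph{Dual Sudakov inequality} \cite[Section 3.3]{LT91}. For a seminorm $\|\cdot\|$, the Euclidean unit ball has an $\eps$-net of cardinality at most $\exp(C(\E\|\xi\|)^2/\eps^2)$, where $\xi$ is standard Gaussian.
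\end{itemize}

Let $x,x'$ be independent and uniform on $\mathbb S^{d-1}(\sqrt d)$, and let $M$ be a matrix. The variables $\ip x{Mx}$ and $\ip x{Mx'}$ have variances at most $2\|M\|_F^2$. By (T2), applied in the second case to each variable in turn,
\begin{equation}\label{eq:quad}
\|\ip x{Mx}-\Tr M\|_{L^p}\le2p\|M\|_F,\qquad\|\ip x{Mx'}\|_{L^p}\le2p\|M\|_F\qquad(p\ge2).
\end{equation}
For $|\theta|=1$ we have $\|\sigma_\theta\|_{L^2}\le1$ and $\|\sigma_\theta\|_\infty\le2\sqrt d$. Hence $\|f\|_\infty\le2\sqrt d\,\nv f$.

\subsection{Weight decay and the variation norm}

\begin{lemma}\label{lem:wd}
We have $\nv{\cS f}\le\nv f$. The set $\cK$ is the convex hull of the vectors $\pm(\os_\theta(x_i))_{i\le n}$ with $|\theta|=1$, and it is compact. For $N\ge n+1$ and $\lambda>0$, minimizers of \eqref{eq:train} exist, and each resulting $\hat f_\lambda$ minimizes
\[
\hat J(f)=\frac1n\sum_{i\le n}(y_i-f(x_i))^2+\lambda\nv f
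\]
over invariant functions. The two minimum values agree.
\end{lemma}

\begin{proof}
The identity $\os_{(w,b)}=\int\sigma_{(g^{-1}w,b)}\pi(\de g)$ gives the first claim, and shows that $\cK$ contains the convex hull. That hull is compact. If $f=\int\sigma_\theta\,\de\mu$ is invariant, then $f=\int\os_\theta\,\de\mu$, which gives the reverse inclusion.

The objective \eqref{eq:train} is continuous and coercive, so it has a minimizer. Since $(a^2+|\theta|^2)/2\ge|a||\theta|$ and $\sigma_\theta$ is positively homogeneous in $\theta$, the objective is at least the value of $\hat J$ at the network. Conversely, let $f$ be invariant with $\nv f<\infty$. By Carath\'eodory's theorem, $n+1$ pooled neurons with $\sum_j|a_j||\theta_j|\le\nv f$ reproduce its values on the sample. After rescaling so that $|a_j|=|\theta_j|$, their objective is at most $\hat J(f)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:poly}}

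\begin{lemma}[Products of linear forms]\label{lem:prod}
Let $k\ge2$ and $|\xi_1|,\dots,|\xi_k|\le L$, and put $U(x)=\max_l|\ip{\xi_l}x|$. There is a function $h_\xi$ such that
\[
\nv{h_\xi}\le C_kL^k,\qquad\Big|h_\xi(x)-\prod_{l\le k}\ip{\xi_l}x\Big|\le C_kU(x)^k\,\one\{U(x)>L\}.
\]
\end{lemma}

\begin{proof}
Define
\[
\psi(s)=k(k-1)\int_0^{kL}b^{k-2}\big[(s-b)_++(-1)^k(-s-b)_+\big]\de b .
\]
Then $\psi(s)=s^k$ for $|s|\le kL$, and $|\psi(s)|\le|s|^k$ for all $s$. If $|w|\le kL$, then $\nv{\psi(\ip w\cdot)}\le C_kL^k$. To obtain $h_\xi$, put $t_l=\ip{\xi_l}x$ and replace the $k$-th power by $\psi$ in the polarization identity
\[
\prod_lt_l=\frac1{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\Big(\sum_l\epsilon_lt_l\Big)^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
Take $L=\Lambda$ in Lemma~\ref{lem:prod} and use (T1). Any product of $k$ linear forms with unit coefficient vectors is then approximated in $L^2$, faster than any power of $1/d$, by a function of variation norm at most $C_k\Lambda^k$. For $k=0,1$ it is represented exactly, with norm at most $2$.

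(a) For $1\le k\le\ell$, the harmonic component of $f$ of degree $k$ is $\ip T{x^{\otimes k}}$ for a symmetric traceless tensor $T$. Its squared $L^2$ norm is $(k!+o(1))\|T\|_F^2$, so $\|T\|_F\le C$. Write the component as $\sum_{I\in[d]^{k-1}}x^I\ip{T_I}x$, where $x^I$ is a monomial and $T_I\in\R^d$ is a fibre of $T$. We have $\sum_I|T_I|\le d^{(k-1)/2}\|T\|_F$. Approximating each product proves the claim.

(b) The $p$ monomials are orthogonal, so $\|f_d\|_{L^2}\le1$ and $\|f_d\|_{L^2}\to1$. Approximating each of them gives $\cA(f_d;\Lambda^C\sqrt d)\to0$.

For the lower bound, note that $f_d$ is harmonic of degree $k$, so it is orthogonal to the neurons with $w=0$. Let $|\theta|=1$, $w\ne0$ and $e=w/|w|$. The Funk--Hecke formula gives $\ip{f_d}{\sigma_\theta}_{L^2}=\xi f_d(\sqrt d\,e)$, where the Gegenbauer coefficient $\xi$ satisfies $\xi^2B_k\le\|\sigma_\theta\|_{L^2}^2\le1$. Also $B_k\asymp d^k$, and
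\[
|f_d(\sqrt d\,e)|\le d^{k/2}p^{-1/2}\sum_{i\in\Z_p}|e^{(i)}e^{(i+1)}|\le d^{k/2}p^{-1/2}.
\]
Hence $|\ip{f_d}h_{L^2}|\le C\nv h/\sqrt d$ for all $h$, and $\cA(f_d;B)\ge\|f_d\|_{L^2}^2-2CB/\sqrt d$.
\end{proof}

\section{Proof of the main theorems}\label{app:main}

This appendix uses the entropy bounds of Appendix~\ref{app:entropy} and the interpolation bounds of Appendix~\ref{app:interp}. Those are proved independently of it.

\subsection{From entropy to the penalized risk}

For the application to data augmentation, we allow observations that are not identically distributed.

\begin{lemma}\label{lem:oracle}
Let $(X_i,Y_i)_{i\le n}$ be independent, with $n\le d^K$, $X_i\in\mathbb S^{d-1}(\sqrt d)$ and $n^{-1}\sum_i\E Y_i^2\le M^2$, where $M\ge1$. Let $\cH$ be a linear space of functions of finite variation norm. Suppose that, for some $\kappa\ge1$, the set $\{(f(X_i))_i:f\in\cH,\ \nv f\le1\}$ satisfies \eqref{eq:entropy} with probability at least $1-(nd)^{-2}$. For $\lambda\ge\Lambda^5\sqrt{\kappa/n}$, put
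\[
\hat J(f)=\frac1n\sum_i(Y_i-f(X_i))^2+\lambda\nv f,\qquad J(f)=\E\hat J(f).
\]
There is a random variable $Z\ge0$ with $\E Z\le CM/\Lambda$ and the following property. If $16M^4Z\le1$, then for all $\eps\le1$ and $f\in\cH$,
\[
\hat J(f)\le\inf_\cH\hat J+\eps\quad\Longrightarrow\quad J(f)\le\inf_\cH J+\eps+32M^4Z .
\]
\end{lemma}

\begin{proof}
Let $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$, $\|f\|^2=\E\|f\|_n^2$ and $\nu(f)=\max(\|f\|,\lambda\nv f)$. Set $Z=Z_1+2Z_2$, where, with suprema over $f\in\cH$,
\[
Z_1=\sup_{\nu(f)\le1}\big|\|f\|_n^2-\|f\|^2\big|,\qquad Z_2=\sup_{\nu(f)\le1}\Big|\frac1n\sum_i\big(Y_if(X_i)-\E Y_if(X_i)\big)\Big| .
\]

\noindent\textbf{Step 1. The mean of $Z$.}
Let $T=\{(\lambda f(X_i))_i:\nu(f)\le1\}\subseteq[-2\sqrt d,2\sqrt d]^n$. Let $\Phi:T\to\R^n$ be $L$-Lipschitz from $\ell_\infty$ to $\ell_2$, with $\Phi(0)=0$. On the event \eqref{eq:entropy}, (T3) with $\eps_0=L/\sqrt n$ gives
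\[
\E_s\sup_{a\in T}|\ip s{\Phi(a)}|\le CL\sqrt\kappa\,\Lambda^4 .
\]
We apply this to two maps. The first is $\Phi(a)=(a_i^2/\lambda^2)_i$, with $L=2\sqrt{n(1+Z_1)}/\lambda$. The second is $\Phi(a)=(Y_ia_i/\lambda)_i$, with $L=|Y|/\lambda$. Outside the event we use $\|f\|_\infty\le2\sqrt d/\lambda\le2\sqrt{nd}/\Lambda^5$. The symmetrization inequality and the Cauchy--Schwarz inequality then give
\[
\E Z_1\le C\Lambda^{-1}\sqrt{1+\E Z_1},\qquad\E Z_2\le CM\Lambda^{-1}.
\]
Since $Z_1$ is bounded, we conclude that $\E Z\le CM/\Lambda$.

\medskip\noindent\textbf{Step 2. Localization.}
By homogeneity, if $\nu(f)\le4M^2$ then
\begin{equation}\label{eq:unif}
\big|\hat J(f)-\hat J(0)-J(f)+J(0)\big|\le16M^4Z .
\end{equation}
We have $J(0)\le M^2$. If $\nu(f)=4M^2$, then either $\lambda\nv f=4M^2$ or the expected loss is at least $(4M^2-M)^2$. In both cases $J(f)-J(0)\ge3$, and \eqref{eq:unif} gives $\hat J(f)-\hat J(0)\ge2$. By convexity, these two inequalities persist when $\nu(f)\ge4M^2$. So both infima may be restricted to $\{\nu\le4M^2\}$, and this set contains every $\eps$-minimizer of $\hat J$. Two applications of \eqref{eq:unif} finish the proof.
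\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:shift}}

\noindent\textbf{Step 1. Upper bound.}
By Theorem~\ref{thm:cap}(a), Lemma~\ref{lem:oracle} applies with $M=1$ to the invariant functions of finite variation norm. Up to an additive constant, $J(f)=\|f_d-f\|_{L^2}^2+\lambda\nv f$. Let $h$ be any function with $\nv h\le\Lambda^{-6}\sqrt{n/\kappa}$. Then $\cS h$ is invariant, $\lambda\nv{\cS h}\le1/\Lambda$, and $\|f_d-\cS h\|_{L^2}\le\|f_d-h\|_{L^2}$. By Lemma~\ref{lem:wd}, $\hat f_\lambda$ minimizes $\hat J$. Comparing $J(\hat f_\lambda)$ with $J(\cS h)$ and taking the infimum over $h$ proves (a).

\medskip\noindent\textbf{Step 2. Lower bound.}
Markov's inequality with moments of order $(K+1)\Lambda$ gives $\max_i|y_i|\le C\Lambda^K$ with probability at least $1-1/d$. By Theorem~\ref{thm:cap}(b), with probability tending to one there is an invariant $h$ with $h(x_i)=y_i$ for all $i$ and $\nv h\le\Lambda^C\sqrt{n/\Gamma}$. For every $\lambda>0$,
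\begin{equation}\label{eq:compare}
\lambda\nv{\hat f_\lambda}\le\hat J(\hat f_\lambda)\le\hat J(h)=\lambda\nv h .
\end{equation}
This proves (b). The fully connected network is the case of the trivial group.

\medskip\noindent\textbf{Step 3. The corollary.}
Take $\Gamma=\kappa$ and $n=\lceil\kappa d^\beta\rceil$, and choose continuity points $0<\beta'<\beta<\beta''$ of $r$. For large $d$, both radii in Theorem~\ref{thm:main} lie between $d^{\beta'/2}$ and $d^{\beta''/2}$. The best test error therefore lies between $r(\beta'')-o_\PP(1)$ and $r(\beta')+o_\PP(1)$. Let $\beta',\beta''\to\beta$. The same argument applies to the trivial group.\qed

\subsection{Proof of Theorem \ref{thm:deg}}

For (a), repeat Step 3 above, using $\kappa\lesssim d^{1-\alpha/2}$ for the upper bound and $\Gamma=d^{1-\alpha}$ for the lower bound. Both are supplied by Proposition~\ref{prop:groups}(a). Part (b) is Example~\ref{ex:aux}.

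For (c), take Example~\ref{ex:aux} with $\alpha=1$ and $\eta=1/2$, so that $c=1$ and $\Gamma=\kappa\asymp\sqrt d$. Let $y=f_d(x)$, with $f_d$ given by \eqref{eq:chainpoly} for $k=2$. By (T2), Assumption~\ref{ass} holds and $f_d$ is bounded in $L^4$. The statement about the kernel is \cite[Theorem 2]{MMM21} with $\ell=2$. For the network, both radii in Theorem~\ref{thm:main} are at most $d^{1/2-\delta/3}$. By Proposition~\ref{prop:poly}(b), the profile at these radii tends to $1$.\qed

\subsection{Proof of Theorem \ref{thm:aug}}

\noindent\textbf{Step 1. Upper bound.}
Condition on $(x_i,y_i)_{i\le n}$. The $nm$ augmented observations are then independent, and the conditional mean of the augmented objective is
\[
J_{\rm orb}(f)=\frac1n\sum_i\int(y_i-f(gx_i))^2\pi(\de g)+\lambda\nv f .
\]
By Lemma~\ref{lem:fc} below, Lemma~\ref{lem:oracle} applies to the space of all functions of finite variation norm. Here $(n,\kappa)$ is replaced by $(nm,d)$, and $M^2=\max(1,n^{-1}\sum_iy_i^2)=O_\PP(1)$. Since $\lambda\ge\Lambda^5\sqrt{d/(nm)}$, we get $J_{\rm orb}(\hat f_\lambda^{\rm aug})\le\inf J_{\rm orb}+O_\PP(1/\Lambda)$.

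Let $\hat J$ be the objective on the original sample. Jensen's inequality gives $\hat J(\cS f)\le J_{\rm orb}(f)$, and $\hat J=J_{\rm orb}$ on invariant functions. Hence $\cS\hat f_\lambda^{\rm aug}$ minimizes $\hat J$ over invariant functions up to $O_\PP(1/\Lambda)$. Since also $\lambda\ge\Lambda^5\sqrt{\kappa/n}$, a second application of Lemma~\ref{lem:oracle} concludes as in Theorem~\ref{thm:main}(a).

\medskip\noindent\textbf{Step 2. Lower bound.}
We exhibit two interpolants of the augmented data. By Theorem~\ref{thm:cap}(b), there is an invariant one of norm at most $\Lambda^C\sqrt{n|\cG_d|/d}$.

For the second, freeness gives $\Tr(g^{-1}g')=0$ whenever $g\ne g'$. Apply \eqref{eq:quad} with $p=C\Lambda$, Markov's inequality and a union bound. With probability tending to one,
\[
\big|\ip{gx_i}{g'x_j}/d-\one\{(i,g)=(j,g')\}\big|\le C\Lambda/\sqrt d\qquad\text{for all }i,j,g,g' .
\]
Discard repeated pairs $(i,g)$ from the augmented data; they carry equal labels. Proposition~\ref{prop:interp} applies to the remaining points, with the trivial group and $q=\Gamma=d$. It gives an interpolant of norm at most $\Lambda^C\sqrt{nm/d}$.

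Comparing with the better of the two interpolants as in \eqref{eq:compare}, we obtain $\nv{\cS\hat f_\lambda^{\rm aug}}\le\nv{\hat f_\lambda^{\rm aug}}\le\Lambda^C\sqrt{n_*/d}$ for all $\lambda>0$.\qed

\section{Entropy of invariant networks}\label{app:entropy}

\subsection{Main proposition}

\begin{proposition}[Multiscale decomposition of pooled neurons]\label{prop:chain}
Let $\cG_d$ be any compact subgroup of the orthogonal group, $n\le d^K$ and $J=\lfloor\log_2d\rfloor$. There are finite sets $\cD_0,\dots,\cD_J$ of functions on $\mathbb S^{d-1}(\sqrt d)$ such that
\[
\log|\cD_j|\le C\kappa2^j\Lambda,\qquad\|\varphi(x)\|_{\psi_2}\le C2^{-j/2}\quad\text{for all }\varphi\in\cD_j .
\]
Moreover, for every $|\theta|=1$ there are $\varphi_j\in\cD_j$ with $\|\os_\theta-\sum_j\varphi_j\|_\infty\le1/n$.
\end{proposition}

\begin{proof}
\textbf{Step 1. A filtration adapted to the filter.}
Fix $\theta=(w,b)$ with $|\theta|=1$, and define
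\[
\Sigma_w=\int(gw)(gw)^{\mathsf T}\pi(\de g),\qquad\text{so that}\qquad\ip h{\Sigma_wh}=\int\ip w{gh}^2\pi(\de g).
\]
This matrix is positive semidefinite, has trace at most one, and commutes with $\cG_d$. For $0\le j<J$, let $P_j$ be its spectral projection onto the eigenvalues greater than $2^{-j}$. Put $P_J=I$. The projections are nested and commute with $\cG_d$, and $P_0=0$. For $j<J$,
\begin{equation}\label{eq:Pj}
\operatorname{rank}P_j\le2^j\le d/2,\qquad\Sigma_w\preceq2^{-j}I\ \text{ on }\ker P_j .
\end{equation}

Let $M_j(x)=\E[\os_\theta(x)\mid P_jx]$. This is a martingale, $M_0$ is a constant in $[0,1]$, and $M_J=\os_\theta$. Let $j<J$. Given $P_jx$, the vector $(I-P_j)x$ is uniform on a sphere in $\ker P_j$. For each $g$, the vector $g^{-1}(I-P_j)w$ lies in $\ker P_j$ and has norm $\tau_j=|(I-P_j)w|$. Therefore
\begin{equation}\label{eq:Mj}
M_j(x)=\int\E_\zeta\Big(\ip{P_jw}{gx}+b+\tau_j\,|(I-P_j)x|\,\zeta\Big)_+\pi(\de g),
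\end{equation}
where $\zeta$ is one coordinate of a uniform unit vector in dimension $d-\operatorname{rank}P_j$. We take \eqref{eq:Mj} as the definition of $M_j$ at every point. Note that it depends on $(I-P_j)w$ only through $P_j$ and the scalar $\tau_j$.

\medskip\noindent\textbf{Step 2. The increments are small.}
Let $1\le j\le J$, and let $x,x'$ be points of the sphere with $h=x-x'\in\ker P_{j-1}$. Then $P_jh\in\ker P_{j-1}$ as well, and \eqref{eq:Pj} gives
\[
\int|\ip{P_jw}{gh}|\,\pi(\de g)\le\ip{P_jh}{\Sigma_wP_jh}^{1/2}\le2^{-(j-1)/2}|h| .
\]
For $j<J$, the term containing $\zeta$ in \eqref{eq:Mj} contributes at most $\E|\zeta|\,|h|\le\sqrt{2/d}\,|h|\le2^{-(j-1)/2}|h|$ to $|M_j(x)-M_j(x')|$. For $j=J$ that term is absent. So $M_j$ is $3\cdot2^{-j/2}$-Lipschitz on each fibre of the map $x\mapsto P_{j-1}x$.

Each fibre is a sphere of radius at most $\sqrt d$ in an affine space of dimension at least $d/2$. The conditional law of $x$ on it is uniform, and the conditional mean of $M_j$ is $M_{j-1}$. Applying (T1) on each fibre and averaging,
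\begin{equation}\label{eq:incr}
\|M_j-M_{j-1}\|_{\psi_2}\le C2^{-j/2}.
\end{equation}

\medskip\noindent\textbf{Step 3. The early terms have few parameters.}
Fix a unitary identification $\CC^d=\bigoplus_\rho\CC^{d_\rho}\otimes\CC^{m_\rho}$ under which $g$ acts as $\bigoplus_\rho\rho(g)\otimes I$. Let $j<J$. By Schur's lemma, $P_j=\bigoplus_\rho I\otimes Q_\rho$ for orthogonal projections $Q_\rho$. Splitting each $Q_\rho$ into rank-one projections gives
\[
P_j=\sum_{l\le s}I_{d_{\rho_l}}\otimes v_lv_l^*,\qquad P_jw=\sum_{l\le s}e_l\otimes v_l,\qquad\sum_{l\le s}d_{\rho_l}=\operatorname{rank}P_j\le2^j .
\]
Here $v_l\in\CC^{m_{\rho_l}}$ and $e_l\in\CC^{d_{\rho_l}}$ have norm at most one.

As $\theta$ varies, there are at most $(d+1)^{2^j}$ possible lists $(\rho_l)_{l\le s}$. Given the list, $M_j$ is determined by $(v_l,e_l)_{l\le s}$, $\tau_j$ and $b$. Since $m_\rho\le\kappa d_\rho$, these amount to at most
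\[
2\sum_{l\le s}(m_{\rho_l}+d_{\rho_l})+2\le6\kappa2^j
\]
real parameters in $[-1,1]$. For $\theta,\theta'$ with the same list, the law of $\zeta$ is the same, and \eqref{eq:Mj} gives
\[
\|M_j-M_j'\|_\infty\le\sqrt d\,\big(|P_jw-P_j'w'|+|\tau_j-\tau_j'|+\|P_j-P_j'\|_{\rm op}\big)+|b-b'| .
\]
This is at most $Cd^3$ times the largest difference between corresponding parameters.

Divide the parameter cube into small cells. This partitions $\{|\theta|=1\}$ into at most $\exp(C\kappa2^j\Lambda)$ classes, on each of which $M_j$ varies by at most $1/(2nd)$ in the uniform norm. Such a partition exists for $j=J$ too, because $\theta$ has $d+1\le2^{J+1}$ coordinates.

\medskip\noindent\textbf{Step 4. Conclusion.}
For $j\ge1$, choose one $\theta$ from each class of the common refinement of the partitions for $j-1$ and $j$. Let $\cD_j$ be the set of the corresponding increments $M_j-M_{j-1}$. Define $\cD_0$ from $M_0$ in the same way. The cardinality bound follows from Step 3, and the $\psi_2$ bound from \eqref{eq:incr}. Each term of $\os_\theta=M_0+\sum_{j\ge1}(M_j-M_{j-1})$ is within $1/(nd)$ of an element of the corresponding $\cD_j$, and $J+1\le d$.
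\end{proof}

\subsection{Proof of Theorem \ref{thm:cap}(a)}

The following lemma is an instance of Maurey's sampling argument.

\begin{lemma}\label{lem:hull}
Let $n\le d^K$ and $A\subseteq A_0+\dots+A_J+\{a\in\R^n:|a|\le r\}$, where each $A_j\subseteq[-t_j,t_j]^n$ is finite. Suppose that
\[
J\le C\Lambda,\qquad t_j^2\log(2|A_j|)\le C\kappa\Lambda^2,\qquad r^2\le C\kappa\Lambda^3 .
\]
Then the convex hull of $A\cup(-A)$ satisfies both bounds of Theorem~\ref{thm:cap}(a).
\end{lemma}

\begin{proof}
The hull is contained in the sum of the ball and the convex hulls of the sets $A_j\cup(-A_j)$. We cover the $j$-th hull at accuracy $\eps'=\eps/(2J+2)$. If $\eps'\ge t_j$, the origin suffices. Otherwise, Hoeffding's inequality shows that each point of this hull is within $\eps'$, in $\ell_\infty$, of an average of $\lceil2t_j^2\log(4n)/\eps'^2\rceil$ elements of $A_j\cup(-A_j)$. The logarithm of the number of such averages is at most $C\kappa\Lambda^5/\eps^2$.

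To cover the ball at accuracy $\eps/2$, round each coordinate towards zero to a multiple of $\eps/2$. The result is $\eps z/2$ with $z\in\Z^n$ and $\|z\|_1\le|z|^2\le4r^2/\eps^2$. There are at most $(2n+1)^{4r^2/\eps^2}$ such vectors. Adding the logarithms of these counts gives \eqref{eq:entropy}.

Finally, the maximal inequality for sub-Gaussian variables bounds $\E_s\sup_a\ip sa$ over the hull by $\sum_jt_j\sqrt{2n\log(2|A_j|)}+r\sqrt n\le C\Lambda^2\sqrt{\kappa n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap}(a)]
Let $s_j=C2^{-j/2}$ be the $\psi_2$ bound in Proposition~\ref{prop:chain}, and let $t_j^2=2s_j^2\log(2n)$. For $\varphi\in\cD_j$ put $\varphi^>=\varphi\,\one\{|\varphi|>t_j\}$. Then
\[
\E\exp\Big(\frac{\varphi^>(x)^2}{2s_j^2}\Big)\le1+e^{-t_j^2/(2s_j^2)}\,\E e^{\varphi(x)^2/s_j^2}\le1+\frac1n .
\]
By independence, $\E\exp(\sum_i\varphi^>(x_i)^2/(2s_j^2))\le e$. Markov's inequality and a union bound show that, with probability at least $1-(nd)^{-2}$,
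\[
\sum_{i\le n}\varphi^>(x_i)^2\le2s_j^2\big(\log|\cD_j|+C\Lambda\big)\le C\kappa\Lambda\qquad\text{for all }j\le J\text{ and }\varphi\in\cD_j .
\]
Let $A_j=\{((\varphi-\varphi^>)(x_i))_{i\le n}:\varphi\in\cD_j\}$. On the event above, the set $A=\{(\os_\theta(x_i))_{i\le n}:|\theta|=1\}$ satisfies the hypotheses of Lemma~\ref{lem:hull}, with $r=C(J+1)\sqrt{\kappa\Lambda}+1$. By Lemma~\ref{lem:wd}, the convex hull of $A\cup(-A)$ is $\cK$.
\end{proof}

\subsection{An auxiliary lemma}

\begin{lemma}\label{lem:fc}
For the trivial group, \eqref{eq:entropy} holds with $\kappa=d$ for every choice of $n\le d^K$ points $x_i\in\mathbb S^{d-1}(\sqrt d)$.
\end{lemma}

\begin{proof}
Consider the seminorm $\|\theta\|=\max_i|\ip w{x_i}+b|$. By (T4), the unit ball has an $\eps$-net of log-cardinality at most $Cd\Lambda/\eps^2$. Take such nets at the scales $\eps_j=2^{1-j}\sqrt d$, starting with the net $\{0\}$ at $j=0$ and stopping when $\eps_j\le1/n$. Let $\theta_j$ be the approximation of $\theta$ at scale $j$. The vectors $(\sigma_{\theta_j}(x_i)-\sigma_{\theta_{j-1}}(x_i))_i$ form a set $A_j\subseteq[-3\eps_j,3\eps_j]^n$ with $\log|A_j|\le Cd\Lambda/\eps_j^2$. Apply Lemma~\ref{lem:hull} with $A_0=\{0\}$ and $r=1$.
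\end{proof}

\section{Interpolation by invariant networks}\label{app:interp}

Let $E,q,t,\Gamma,\delta$ be as in Definition~\ref{def:level}, and let $n\le d^K$. Fix an even integer $k>3+2K/\delta$. Let $P_E$ be the orthogonal projection onto $E$, and put
\[
z_i=P_Ex_i,\qquad a_{ij}(g)=\ip{z_i}{gz_j}/q,\qquad\omega=C_0\Lambda/\sqrt q ,
\]
where $C_0$ is a constant. We use the incoherence condition
\begin{equation}\label{eq:incoh}
|z_i|^2\le2q,\qquad\big\|a_{ij}-\one\{i=j\}\,t\big\|_{L^k(\pi)}\le\omega\qquad\text{for all }i,j\le n .
\end{equation}

\subsection{Main proposition}

\begin{proposition}\label{prop:interp}
For any points $x_1,\dots,x_n\in\mathbb S^{d-1}(\sqrt d)$ satisfying \eqref{eq:incoh},
\[
\cK\supseteq\Lambda^{-C}\sqrt{\frac{\Gamma}{n+\Gamma}}\;[-1,1]^n .
\]
\end{proposition}

\begin{proof}
The set $\cK$ is compact and convex. By separation, it suffices to prove that every $u\in\R^n$ satisfies
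\begin{equation}\label{eq:dual}
H(u):=\sup_{a\in\cK}\ip ua\ge\Lambda^{-C}\sqrt{\Gamma/(n+\Gamma)}\,\|u\|_1 .
\end{equation}

\noindent\textbf{Step 1. Consequences of incoherence.}
Let $\gamma=\Gamma/q\ge1/q$. The choice of $k$ ensures that $n\omega^{k-1}=o(1/q)=o(\gamma)$. Also $\|t\|_{L^k(\pi)}\ge c\gamma^{1/k}\ge cq^{-1/4}$, so $\omega=o(\|t\|_{L^k(\pi)})$. Hence the nonnegative numbers $G_{ij}=\int a_{ij}^k\,\de\pi$ satisfy
\begin{equation}\label{eq:dom}
G_{jj}-\sum_{i\ne j}G_{ij}\ge\big(\|t\|_{L^k(\pi)}-\omega\big)^k-n\omega^k\ge c\gamma .
\end{equation}
Next, $\int a_{ii}^2\de\pi\le(\|t\|_{L^2(\pi)}+\omega)^2\le C\gamma\Lambda^2$, and $|a_{ii}|\le2$. Therefore, for each $i$,
\begin{equation}\label{eq:rows}
\sum_j\int|a_{ij}|^{k-1}\de\pi\le C\gamma\Lambda^2,\qquad\sum_j\int a_{ij}^2\,\de\pi\le C\Lambda^2\,\frac{n+\Gamma}q .
\end{equation}

\medskip\noindent\textbf{Step 2. A random pooled polynomial correlated with $u$.}
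Let $s_i={\rm sign}(u_i)$, and let $\xi_1,\dots,\xi_{k-1}$ be independent with law ${\sf N}(0,P_E/q)$. Define
\[
v=\sum_is_i\int\Big(\prod_{l<k}\ip{\xi_l}{gz_i}\Big)\,gz_i\;\pi(\de g),\qquad\xi_k=\frac v{\sqrt{\Gamma(n+\Gamma)}},\qquad F_\xi(x)=\prod_{l\le k}\ip{\xi_l}x .
\]
All the $\xi_l$ lie in the invariant subspace $E$, so $\ip{\xi_l}{gx_j}=\ip{\xi_l}{gz_j}$. We have
\begin{equation}\label{eq:cov}
\E\prod_{l<k}\ip{\xi_l}{gz_i}\ip{\xi_l}{g'z_j}=a_{ij}(g^{-1}g')^{k-1}.
\end{equation}
Together with \eqref{eq:dom}, this gives
\begin{equation}\label{eq:signal}
\E\sum_ju_j\,\cS F_\xi(x_j)=\frac q{\sqrt{\Gamma(n+\Gamma)}}\sum_{i,j}s_iu_jG_{ij}\ge c\sqrt{\frac\Gamma{n+\Gamma}}\,\|u\|_1 .
\end{equation}

\medskip\noindent\textbf{Step 3. Its filters and preactivations are of logarithmic size.}
By \eqref{eq:cov}, for any fixed vector $z$,
\[
\E\ip vz^2=\sum_{i,j}s_is_j\iint\ip z{gz_i}\ip z{g'z_j}\,a_{ij}(g^{-1}g')^{k-1}\,\pi(\de g)\pi(\de g').
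\]
Use $2|AB|\le A^2+B^2$, the symmetry $a_{ji}(g)=a_{ij}(g^{-1})$, and the first bound in \eqref{eq:rows}. We obtain
\[
\E\ip vz^2\le C\gamma\Lambda^2\sum_i\int\ip z{gz_i}^2\pi(\de g).
\]
Summing over an orthonormal basis gives $\E|v|^2\le C\Lambda^2n\Gamma$. Taking $z=g'z_j$ and using the second bound in \eqref{eq:rows} gives $\E\ip v{g'z_j}^2\le C\Lambda^4\Gamma(n+\Gamma)$.

It follows that, for all $l\le k$, $j\le n$ and $g\in\cG_d$, the variables $|\xi_l|$ and $|\ip{\xi_l}{gx_j}|$ have $L^2$ norm at most $C\Lambda^2$. For $l<k$ this is immediate from the definition. By (T2), their $L^p$ norms are at most $Cp^{k/2}\Lambda^2$. Take $p=(2K+2)\Lambda$ and $L=C'\Lambda^{k/2+2}$, with $C'$ large. By Markov's inequality, each of these variables exceeds $L$ with probability at most $d^{-2K-2}$.

\medskip\noindent\textbf{Step 4. From the polynomial to ReLU neurons.}
If $\max_l|\xi_l|\le L$, let $h_\xi$ be the function of Lemma~\ref{lem:prod}. Otherwise let $h_\xi=0$. Fix $j$ and $g$. The difference $h_\xi(gx_j)-F_\xi(gx_j)$ vanishes outside an event of probability at most $2kd^{-2K-2}$, and its absolute value never exceeds $C\max_l|\ip{\xi_l}{gx_j}|^k$. By Step 3 and the Cauchy--Schwarz inequality,
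\[
\E|h_\xi(gx_j)-F_\xi(gx_j)|\le\Lambda^Cd^{-K-1}=o(1/n).
\]
Average this over $g$. Since $\sqrt{\Gamma/(n+\Gamma)}\ge(2n)^{-1/2}$, the lower bound \eqref{eq:signal} remains true with $h_\xi$ in place of $F_\xi$ and $c/2$ in place of $c$.

On the other hand, $\cS h_\xi$ is invariant and $\nv{\cS h_\xi}\le CL^k$. So $\sum_ju_j\cS h_\xi(x_j)\le CL^kH(u)$ for every $\xi$. Taking expectations proves \eqref{eq:dual}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cap}(b)}

It remains to verify \eqref{eq:incoh} for i.i.d.\ uniform points. The matrix $M=P_Eg$ has $\|M\|_F=\sqrt q$ and $\Tr M=q\,t(g)$. For $p\ge k$, \eqref{eq:quad}, Jensen's inequality and Fubini's theorem give
\[
\E\big\|a_{ij}-\one\{i=j\}\,t\big\|_{L^k(\pi)}^p\le(2p/\sqrt q)^p .
\]
The same bound holds for $\E\big||z_i|^2/q-1\big|^p$. Take $p=(2K+2)\Lambda$ and $\omega=2ep/\sqrt q$. By Markov's inequality and a union bound, \eqref{eq:incoh} fails with probability at most $2d^{-2}$. Proposition~\ref{prop:interp} and $n\ge\Gamma$ complete the proof.\qed

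\section{Counting channels and levels}\label{app:count}

\subsection{Proof of Proposition \ref{prop:groups}}

(a) Take $E=\R^d$ and put $a(x,g)=\ip x{gx}/d$, so that $t(g)=\E_xa(x,g)$. Let $Q_l$ be the Gegenbauer polynomials of the sphere, defined on $[-1,1]$ and normalized by $Q_l(1)=1$. The kernel $B_l\int Q_l(\ip x{gx'}/d)\,\pi(\de g)$ represents the projection onto the invariant harmonics of degree $l$ \cite[Lemma 1]{MMM21}. Taking its trace gives $\E_{x,g}Q_l(a)=D_l/B_l$.

Expand $s^k=\sum_{l\le k}c_lQ_l(s)$. The coefficients are nonnegative, because $\ip x{x'}^k$ is a positive semidefinite kernel. The leading coefficient of $Q_k$ tends to one, so $c_k\to1$. Hence $\E a^k\ge c_kD_k/B_k\gtrsim d^{-\alpha}$. By \eqref{eq:quad}, $\|a-t\|_{L^k}\le2k/\sqrt d$. For even $k\ge4$ we have $d^{-1/2}=o(d^{-\alpha/k})$, so $\int t^k\de\pi\gtrsim d^{-\alpha}$.

In the other direction, $s^2=1/d+(1-1/d)Q_2(s)$. Jensen's inequality gives
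\[
\int t^2\de\pi\le\E a^2\le\frac1d+\frac{D_2}{B_2}\lesssim d^{-\alpha}.
\]
The even moments of $t$ are nonincreasing, since $|t|\le1$. So they are all of order $d^{-\alpha}$, and $d^{1-\alpha}$ is a level.

The trivial representation has multiplicity $D_1\asymp d^{1-\alpha}$, which gives the lower bound on $\kappa$. Orthogonality of characters gives the upper bound: $\kappa^2\le\sum_\rho m_\rho^2=d^2\int t^2\de\pi\lesssim d^{2-\alpha}$.

\medskip
(b) The span of the coordinates in one orbit embeds in the regular representation. It therefore contains each $\rho$ at most $d_\rho$ times, and it contains the trivial representation exactly once. So $\kappa$ is the number of orbits, which equals $D_1$. Under degeneracy $\alpha$ we get $\kappa\asymp d^{1-\alpha}$, and (a) applies. If the group is free, then $\kappa=d/|\cG_d|$. With $E=\R^d$ we have $t(g)=\one\{g=I\}$, so $\int t^k\de\pi=\kappa/d$.

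\medskip
(c) Let $\rho$ attain the maximum. Let $E$ be the real subspace whose complexification is the sum of the isotypic components of $\rho$ and $\bar\rho$. Then $q\asymp\kappa$ and $t=\operatorname{Re}\Tr\rho/d_\rho$. Orthogonality of characters gives $\int t^2\de\pi\ge1/(2d_\rho^2)$. By Jensen's inequality and $|t|\le1$, we get $\int t^k\de\pi\asymp1\asymp\kappa/q$ for every even $k$.\qed

\subsection{Details for Example \ref{ex:aux}}

We have $p\asymp d^\alpha$, $c\asymp d^{1-\alpha}$ and $m\asymp d^{1-\eta}$. Let $O_l$ be the number of $\Z_p$-orbits of monomials of degree $l$ in the first $pc$ coordinates. The action on these coordinates is free, so the stabilizer of such a monomial has order at most $l$ when $l\ge1$. Thus $O_l\asymp d^{l-\alpha}$ for $l\ge1$, and $O_0=1$.

The space of invariant homogeneous polynomials of degree $k\ge1$ has dimension
\[
I_k=\sum_{0\le j\le k,\ j\text{ even}}\binom{m+j-1}{j}O_{k-j}.
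\]
The term $j=0$ is of order $d^{k-\alpha}$, and the terms with $0<j<k$ are $O(d^{k-\alpha})$. The term $j=k$ occurs only for $k\ge2$. It is of order $d^{k-k\eta}\le d^{k-\alpha}$, because $\eta\ge\alpha/2$. Hence $D_k=I_k-I_{k-2}\asymp d^{k-\alpha}$, with $I_0=1$ and $I_{-1}=0$. The degeneracy is therefore $\alpha$.

Each character of $\Z_p$ has multiplicity $c$, and the sign character has multiplicity $m\ge c$. So $\kappa=m$. If $\eta<1$, the groups are balanced by Proposition~\ref{prop:groups}(c). If $\eta=1$, then $\alpha=\kappa=1$, and they are balanced by Proposition~\ref{prop:groups}(a).

\end{document}
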